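\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathcal T}
\newcommand{\cH}{\mathcal H}
\newcommand{\intT}{\operatorname{int}\mathcal T}
\newcommand{\ud}{\,\mathrm d}
\renewcommand{\phi}{\varphi}
\renewcommand{\epsilon}{\varepsilon}

\title[Dense singularities in a lockdown problem]{A planning problem for lockdown:
dense singularities for generic mortality rates of low regularity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
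Calvia, Gozzi, Lippi and Zanco studied an SIR lockdown problem with a Lipschitz
mortality rate and asked where its value function is differentiable. We show that,
under their assumptions, the singularities can be dense in an open set. Let
$0\le\alpha\le1/2$ and take a Baire generic mortality rate in the little H\"older
class $C^{1,\alpha}$, with deaths increasing in prevalence. Then states with several
optimal strategies and no gradient are dense in the region where a partial lockdown
precedes the epidemic peak and, at the peak, an infection costs less than a death.
For every discount rate this region contains all interior states near the outbreak,
provided that the epidemic can take off, the mortality rate is small and
nondecreasing, and the cost of a death is large. The exponent $1/2$ is sharp. For a
large discount rate and a proportionally large cost of death the region is nonempty,
yet every rate close enough to a constant in $C^{1,\alpha}$, $\alpha>1/2$, gives
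unique optimal strategies and a $C^1$ value function in the interior.
\end{abstract}

\maketitle

\noindent AMS 2020: 49K15, 49L20, 49L25, 54E52.

\tableofcontents

\section{Introduction}

Planning problems built on the SIR model are not convex, because new infections
depend on the product of the susceptible and infected populations. Two different
policies may therefore be optimal from the same state. Such states are known as Skiba
points, after \cite{Skiba}. One usually pictures them as lying on a few curves, which
separate regions where the value function is differentiable and the optimal policy
varies continuously.

Calvia, Gozzi, Lippi and Zanco \cite{CGLZ} developed the Dynamic Programming approach
for the lockdown model of Alvarez, Argente and Lippi \cite{AAL}. They allow the
mortality rate $\phi$ to be a Lipschitz function of the number of infected. They prove
that the value function $V$ is the unique constrained viscosity solution of the
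Hamilton--Jacobi--Bellman (HJB) equation, that it is a bilateral supersolution, and
that it is Lipschitz for large discount rates. The first problem they leave open is to
describe where $V$ is differentiable.

This paper shows that the usual picture is false under their assumptions, and finds
the H\"older exponent at which the obstruction stops. For a generic $\phi$ with at
most one and a half derivatives, Skiba points are dense in an open region that is
described below. This happens for small and large discount rates alike, and for
increasing rates $\phi$ arbitrarily close to an affine one, which is the form used
in \cite{AAL}.

Our construction perturbs $\phi$, so it does not locate the singularities for any
given affine rate. Moreover, above the critical exponent we prove differentiability
only in a perturbative regime. This is enough to show that the exponent cannot be
raised.

\subsection{Technical issues and related contributions}

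Caulkins et al.\ \cite{C20,C21} found Skiba points numerically in related lockdown
models. For vaccination problems, semiconcavity of the value function is proved in
\cite{HIP,FFT}. Semiconcavity makes the singular set countably rectifiable \cite{CS},
but does not prevent it from being dense. We know of no earlier epidemic control
problem whose singular set has been shown to be dense in an open set.

Dense singularities caused by rough data are known in other settings. Zamfirescu
\cite{Z} proved that on a generic convex surface most points are interior to no
geodesic. Santilli \cite{San} proved that the distance from the boundary of a generic
$C^1$ convex body has a dense singular set in the body. See also Sinai \cite{Sinai}
for the Burgers equation with Brownian data. Our use of Baire category follows
\cite{Z,San}.

The difficulty here is that there is no boundary or terminal datum to perturb. We can
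change only one function of one variable, which is integrated along trajectories.
Where the prevalence $I_t$ has nonzero speed, this integration gains a full derivative
and hides the roughness of $\phi$. At the epidemic peak, however, $I_t$ is quadratic in
time or flatter, and at most half a derivative is gained. Both of our theorems come
from this fact. A gain of regularity along Hamiltonian trajectories is also the basis
of the work of Champagnat and Jabin \cite{CJ} on flows with rough forces.

\subsection{Overview of the main results}

Let $\Omega_\phi$ be the open set of states from which every optimal strategy uses a
partial lockdown before the peak, and values an infection less than a death at the
peak (Definition~\ref{def:Omega}). The second requirement is automatic in the
large-discount regime of \cite{CGLZ}. At any discount rate, it is automatic if
mortality is small and the cost of a death is large (Proposition~\ref{prop:Omega}).
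We always assume that $i\phi(i)$ has positive derivative.

\begin{itemize}
\item For all parameter values and $0\le\alpha\le1/2$, Skiba points are dense in
$\Omega_\phi$ for a generic $\phi$ in the little H\"older class $C^{1,\alpha}$
(Theorem~\ref{th:dense}). At every discount rate there are cases in which they are
dense near the outbreak state $(1,0)$ (Corollary~\ref{cor:outbreak}).

\item For the same $\phi$, consider the part of $\Omega_\phi$ where the current
lockdown is partial. There every optimal feedback has a dense set of discontinuities,
and $V$ is a bilateral subsolution on no open set. The optimal points, at which
\cite{CGLZ} obtain equality in the Backward Dynamic Programming Principle, form a
meagre subset of that part (Corollary~\ref{cor:DP}).

\item Suppose that the epidemic can take off, the discount rate is large, and the cost
of a death is a large enough multiple of it. Then $\Omega_\phi\neq\emptyset$ for
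$\phi$ close to a constant. If $\phi$ is close enough to that constant in
$C^{1,\alpha}$ with $\alpha>1/2$, optimal strategies are unique and $V$ is $C^1$ in the
interior of the state space (Theorem~\ref{th:sharp}).
\end{itemize}

Section~\ref{sec:model} presents the problem and the region $\Omega_\phi$.
Section~\ref{sec:sing} constructs the singularities, Section~\ref{sec:sharp} proves
that the exponent is sharp, and Section~\ref{sec:concl} lists some open questions.

\section{The optimal control problem}\label{sec:model}

We use the reduced problem of \cite[Section~2]{CGLZ}. Fix
$\beta,\gamma,w,r,\nu,\chi>0$, $\theta\in(0,1)$ and $\bar L\in(0,1]$, and set
\[
\rho=r+\nu,\qquad c=\frac wr+\chi,\qquad g(i)=i\phi(i).
\]
Thus $\rho$ is the effective discount rate, $c$ is the cost of a death, and $g$ is the
flow of deaths. A strategy is a measurable map $L\colon[0,\infty)\to[0,\bar L]$. The
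state $X=(S,I)$ starts from $x=(s,i)$ in $\T=\{s,i\ge0,\ s+i\le1\}$ and solves
\begin{equation}\label{eq:state}
S'=-\beta uSI,\qquad I'=\beta uSI-\gamma I-g(I),\qquad u=(1-\theta L)^2 .
\end{equation}
The value function is
\[
V(x)=\inf_LJ(L,x),\qquad
J(L,x)=\int_0^\infty e^{-\rho t}\big[w(S_t+I_t)L_t+cg(I_t)\big]\ud t .
\]
The HJB equation is $\rho V=H(x,DV)$, where $H=\min_{l\in[0,\bar L]}H_{\rm CV}$ and,
for $P=(p,q)$,
\[
H_{\rm CV}(x,P,l)=w(s+i)l+cg(i)+\beta(1-\theta l)^2si(q-p)-(\gamma i+g(i))q .
\]

\begin{assumption}
The mortality rate belongs to
\[
\Phi=\{\phi\in C^1([0,1])\colon 0<\phi<\gamma\text{ and }g'>0\text{ on }[0,1]\}.
\]
\end{assumption}

These rates satisfy the standing assumption of \cite{CGLZ}. By
\cite[Section~3]{CGLZ}, $V$ is continuous on $\T$ and satisfies the Dynamic
Programming Principle. In particular, a tail of an optimal strategy is optimal, and
replacing it by another optimal tail preserves optimality.

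Put $\|\phi\|_{1}=\|\phi\|_{1,0}=\|\phi\|_\infty+\|\phi'\|_\infty$. For
$0<\alpha<1$ put $\|\phi\|_{1,\alpha}=\|\phi\|_1+[\phi']_\alpha$, where
$[\,\cdot\,]_\alpha$ is the H\"older seminorm. The closure of the polynomials for
$\|\cdot\|_{1,\alpha}$ is $C^1$ if $\alpha=0$. Otherwise it is the little H\"older
space, defined by $|\phi'(i)-\phi'(j)|=o(|i-j|^\alpha)$ uniformly. Let $\Phi^\alpha$ be
the intersection of this closure with $\Phi$. It is open in a Banach space, so its
residual subsets are dense. A property is \emph{generic} if it holds on a residual
subset.

\subsection{Preliminary results}

The arguments of this subsection are standard. We include them because we need them
for every $\rho>0$ and with uniform constants.

Let $\T_+=\{x\in\T\colon s,i>0\}$, which is invariant. Since $(S+I)'\le-\gamma I$,
every trajectory in $\T_+$ satisfies
\[
\int_0^\infty I_t\ud t\le\frac1\gamma,\qquad I_t\to0,\qquad S_t\downarrow S_\infty>0 .
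\]
We often use $u\in[\underline u,1]$ as the control, where
$\underline u=(1-\theta\bar L)^2>0$. The dynamics is affine in $u$, and
$L=(1-\sqrt u)/\theta$ is smooth and strictly convex in $u$. We also write
$Y=\log I$ and $Z=(\log S,Y)$, so that
\[
Z'=(-\beta uI,\ \beta uS-\gamma-\phi(I)).
\]
For a fixed control, the linearization of this equation is
\begin{equation}\label{eq:lin}
\xi'=-\beta uI\eta,\qquad \eta'=\beta uS\xi-I\phi'(I)\eta .
\end{equation}

\begin{lemma}\label{lem:growth}
Let $(\xi,\eta)$ solve \eqref{eq:lin}, or let it be the difference $\tilde Z-Z$ of two
trajectories with the same control. Then
\[
|(\xi_\tau,\eta_\tau)|\le Ce^{\rho(\tau-t)/4}|(\xi_t,\eta_t)|,\qquad \tau\ge t,
\]
where $C$ depends only on $\beta,\gamma,\rho$ and a bound for $\|\phi'\|_\infty$.
\end{lemma}

\begin{proof}
With $j=I$ or $j=I+\tilde I$, we have $|\xi'|\le\beta j|\eta|$ and
$|\eta'|\le\beta|\xi|+\|\phi'\|_\infty j|\eta|$. Hence $N=|\eta|+4\beta|\xi|/\rho$
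satisfies $N'\le[\rho/4+(\|\phi'\|_\infty+4\beta^2/\rho)j]N$. Since
$\int j\le2/\gamma$, Gronwall's lemma concludes.
\end{proof}

In particular $V$ is locally Lipschitz in $\intT$, and so it is differentiable almost
everywhere.

Given a strategy, define its \emph{costate} $P=(p,q)$, and $\pi=(Sp,Iq)$, by
\begin{equation}\label{eq:pi}
\pi_t\cdot(\xi_t,\eta_t)=\int_t^\infty e^{-\rho(\tau-t)}
\big[wL(S\xi+I\eta)+cg'(I)I\eta\big]_\tau\ud\tau
\end{equation}
for all solutions of \eqref{eq:lin}. By Lemma~\ref{lem:growth}, $\pi$ is bounded. The
vector $P_t$ depends only on $X_t$ and on the strategy after time $t$. By dominated
convergence, $P_0=D_xJ(L,x)$ for $x\in\intT$. Let $\cH(z,\pi,u)$ be $H_{\rm CV}$
written in the new variables. Differentiating \eqref{eq:pi} gives
$\pi'=\rho\pi-D_z\cH$, that is,
\begin{equation}\label{eq:adj}
\begin{aligned}
p'&=\rho p-wL-\beta uI(q-p),\\
q'&=(\rho+\gamma)q-wL-\beta uS(q-p)-(c-q)g'(I).
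\end{aligned}
\end{equation}
If $\tilde L$ is another strategy from $x$, an integration by parts yields
\begin{equation}\label{eq:exact}
J(\tilde L,x)-J(L,x)=\int_0^\infty e^{-\rho t}
\big[\cH(\tilde Z,\pi,\tilde u)-\cH(Z,\pi,u)-D_z\cH(Z,\pi,u)\cdot(\tilde Z-Z)\big]\ud t .
\end{equation}

\begin{lemma}\label{lem:opt}
Every $x\in\T_+$ has an optimal strategy. After a change on a null set, each optimal
strategy has the following properties.
\begin{enumerate}
\item[(i)] $L_t$ is the unique minimizer of $H_{\rm CV}(X_t,P_t,\cdot)$, namely
\begin{equation}\label{eq:feedback}
1-\theta L=\max\Big\{1-\theta\bar L,\frac1{\max\{\sigma,1\}}\Big\},\qquad
\sigma=\frac{2\theta\beta}{w}\,\frac{SI}{S+I}\,(q-p).
\end{equation}
It is Lipschitz in $t$, uniformly in $x$ and locally uniformly in $\phi\in\Phi$.
\item[(ii)] $\rho V(X_t)=H(X_t,P_t)$ for all $t$. If $x\in\intT$, then $P_0$ belongs to
the superdifferential $D^+V(x)$.
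\item[(iii)] $I_t|q_t|\le C_0(w+c\|\phi\|_1)\sup_{\tau\ge t}I_\tau$, where $C_0$ has
the same dependence as $C$ in Lemma~\ref{lem:growth}.
\item[(iv)] $\beta S_\infty<\gamma+\phi(0)$, and $P$ is bounded on $[0,\infty)$.
\end{enumerate}
\end{lemma}

\begin{proof}
A minimizing sequence of controls $u$ has a weak-$*$ convergent subsequence. The
trajectories converge locally uniformly, and the limit is optimal by convexity of the
cost in $u$.

(i) Apply \eqref{eq:exact} to an admissible $\tilde u=u+hv$, with $v$ bounded and
compactly supported. By Gronwall's lemma and Lemma~\ref{lem:growth},
\begin{equation}\label{eq:pert}
|\tilde Z_t-Z_t|\le Che^{\rho t/4}.
\end{equation}
Dividing by $h\downarrow0$ gives $\int e^{-\rho t}\partial_u\cH\,v\ud t\ge0$. As $\cH$
is strictly convex in $u$, the value $u_t$ is its unique minimizer for a.e.\ $t$. This
is \eqref{eq:feedback}. The Lipschitz bound follows because $Z'$, $\pi$ and $\pi'$ are
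uniformly bounded and $\sigma=2\theta\beta(S\pi_2-I\pi_1)/(w(S+I))$.

(ii) Let $f_t$ be the running cost and $H_t=\cH(Z_t,\pi_t,u_t)$. Since
$\partial_u\cH\,u'=0$ a.e., we have $H_t'=\rho\pi\cdot Z'=\rho(H_t-f_t)$. As $H_t$ is
bounded, $H_t=\rho\int_t^\infty e^{-\rho(\tau-t)}f_\tau\ud\tau=\rho V(X_t)$. The
second claim holds because $V\le J(L,\cdot)$, with equality at $x$.

(iii) Take $(\xi_t,\eta_t)=(0,1)$ in \eqref{eq:pi}. By Lemma~\ref{lem:growth} and the
first equation in \eqref{eq:lin}, both $I_\tau|\eta_\tau|$ and $|\xi_\tau|$ are at
most $Ce^{\rho(\tau-t)/4}\sup_{[t,\infty)}I$.

(iv) By (iii), $\pi_2\to0$. Hence $\sigma\to0$, and $L=0$ for large $t$. If
$\beta S_\infty\ge\gamma+\phi(0)$, then eventually $Y'\ge-\|\phi'\|_\infty I$. The
right side is integrable, which contradicts $I\to0$. So $I$ is eventually decreasing,
and $q$ is bounded by (iii). Finally, $p=\pi_1/S$ is bounded.
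\end{proof}

We always take the continuous version of an optimal strategy. The \emph{peak} of a
trajectory is $\max_tI_t$. The times at which it is attained are the \emph{peak
times}, and $t^*$ is the first of them.

\begin{lemma}\label{lem:compact}
Let $(x_n,\phi_n)\to(x,\phi)$ in $\T_+\times\Phi$, and let $L^n$ be optimal for
$(x_n,\phi_n)$. Along a subsequence, $(L^n,X^n,P^n)$ converges locally uniformly to an
optimal triple for $(x,\phi)$, and the peaks converge to its peak. The peak times stay
bounded, and their limit points are peak times of the limit.
\end{lemma}

\begin{proof}
The Arzel\`a--Ascoli theorem gives a limit of $L^n$. The trajectories then converge,
and so do the costs and costates, by dominated convergence. Comparison with any fixed
strategy shows that the limit is optimal. By Lemma~\ref{lem:opt}(iv), there are
$\delta$ and $T$ with $I_T<\delta$ and $\beta S_T<\gamma+\min_{[0,\delta]}\phi$. The
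same inequalities hold for $(X^n,\phi_n)$ when $n$ is large, and they force $I^n$ to
decrease on $[T,\infty)$. Thus all peak times lie in $[0,T]$, where the convergence is
uniform.
\end{proof}

\subsection{Lockdown before the peak}

\begin{definition}\label{def:Omega}
Let $\Omega_\phi$ be the set of $x\in\intT$ such that every optimal strategy from $x$
satisfies
\begin{enumerate}
\item[(A)] $0<L_t<\bar L$ for some $t\in[0,t^*)$;
\item[(B)] $q_t<c$ at every peak time $t$.
\end{enumerate}
Let $\Pi_\phi$ be the set of $x\in\Omega_\phi$ such that every optimal strategy from
$x$ has $0<L_0<\bar L$.
\end{definition}

By Lemma~\ref{lem:compact}, the set $\{(x,\phi)\colon x\in\Omega_\phi\}$ is open in
$\intT\times\Phi$, and the same holds for $\Pi_\phi$. The region $\Omega_\phi$ may be
empty, for instance if $\beta\le\gamma$. The next result shows that it is large in the
cases of interest. The large-discount hypothesis of \cite{CGLZ} is
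$\rho>2(\beta+\gamma+\|\phi'\|_\infty)$, so it is covered by part (i).

\begin{proposition}\label{prop:Omega}
\leavevmode
\begin{enumerate}
\item[(i)] If $\rho\ge2\beta$, every optimal strategy satisfies {\rm(B)}.
\item[(ii)] For every $\rho>0$ there is $\epsilon_0=\epsilon_0(\beta,\gamma,\rho)>0$
such that every optimal strategy satisfies {\rm(B)} if $\|\phi\|_1\le\epsilon_0$ and
$\chi\ge w/\epsilon_0$.
\item[(iii)] Let $\phi$ be nondecreasing, with $\gamma+\phi(0)<\beta$. There is
$\chi_0$ such that, for each $\chi\ge\chi_0$, {\rm(A)} holds for all optimal
strategies from interior states close enough to $(1,0)$. The same $\chi_0$ works for
all nondecreasing rates close enough to $\phi$ in $\Phi$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Let $Q=\sup_t\max\{|p_t|,|q_t|\}<\infty$, and suppose that $Q\ge c$. If $L>0$,
then $\sigma(1-\theta L)\ge1$. Since $\theta L(1-\theta L)$ and $SI/(S+I)$ are at most
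$1/4$, we obtain $wL\le\beta|q-p|/8$ at all times. A bounded solution of
$v'=a_tv-b_t$ with $a_t\ge\rho$ satisfies $|v|\le\sup_t|b_t|/a_t$. The first equation
in \eqref{eq:adj} therefore gives
\[
|p|\le Q\sup_t\frac{\beta/4+\beta uI}{\rho+\beta uI}\le\frac Q2 .
\]
Hence $|wL+\beta uS(q-p)|\le\frac98\cdot\frac32\beta Q\le\rho Q$, and the second
equation gives
\[
|q|\le Q\max_{[0,1]}\frac{\rho+g'}{\rho+\gamma+g'}<Q .
\]
These bounds contradict the definition of $Q$.

(ii) Take $C_0$ corresponding to $\|\phi'\|_\infty\le1$, and
$\epsilon_0<\min\{1,1/(2C_0)\}$. At a peak time, Lemma~\ref{lem:opt}(iii) gives
$|q|\le2C_0\epsilon_0c<c$.

(iii) Put $D=S(q-p)$. Where $L=0$, Lemma~\ref{lem:opt}(ii) and \eqref{eq:adj} give
\[
(\gamma+\phi(I))(c-q)=\gamma c-\beta D+\frac{\rho V}I,\qquad
D'=\rho D-S\Big[\frac{\rho V}I+I\phi'(I)(c-q)\Big].
\]
Since $Y'\ge-2\gamma$, we have $\rho V(X)/I\ge c_1c$ with
$c_1=\rho\phi(0)/(\rho+2\gamma)$. Consequently
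\begin{equation}\label{eq:D}
D'\le\rho D-c_1cS\qquad\text{if $L=0$ and $\beta D\le\gamma c$.}
\end{equation}
Note that $D\le0$ implies $L=0$. If $D\le0$ at some time, \eqref{eq:D} thus forces
$D\to-\infty$, against Lemma~\ref{lem:opt}(iv). So $D>0$ at all times.

Choose $\delta\in(0,1/2)$ such that
$\lambda=1-(\gamma+\phi(\delta))/(\beta(1-\delta))>0$, and let $m_0=\lambda\delta/2$.
When $L=0$, $S\ge1-\delta$ and $I\le\delta$, we have $I'\ge-\lambda S'$. So an
uncontrolled trajectory with $s\ge1-\delta/2$ and $i<m_0/2$ has $I'>0$ and $S\ge1/2$
up to the time at which $I=m_0$. Its passage from $m_0/2$ to $m_0$ takes a time of at
least $\beta^{-1}\log2$.

If this passage belongs to an optimal trajectory, then $\sigma\le1$ gives
$0<D\le D_0=w/(\theta\beta m_0)$ along it. For large $c$, \eqref{eq:D} gives
$D'\le\rho D_0-c_1c/2$ there, which is incompatible with these bounds. This
determines $\chi_0$, locally uniformly in $\phi$.

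Now fix $\chi\ge\chi_0$ and let $x\to(1,0)$. Then $V(x)\to V(1,0)=0$. Since optimal
strategies are uniformly Lipschitz, $L_0\to0$. So for $x$ near $(1,0)$ we have
$L_0<\bar L$ and $I'_0>0$, whence $t^*>0$. By the previous paragraph, $L$ cannot
vanish on all of $[0,t^*]$. Continuity of $L$ gives (A).
\end{proof}

\section{Singularities of the value function}\label{sec:sing}

We use the following slightly restrictive form of the usual notion.

\begin{definition}
A state $x\in\intT$ is a \emph{Skiba point} if it has two optimal strategies with
different initial costates.
\end{definition}

By Lemma~\ref{lem:opt}(ii), $V$ is not differentiable at a Skiba point.

\subsection{Ordered peaks and forbidden peaks}

We first show that, for smooth $\phi$, the optimal peak is strictly increasing in the
initial prevalence. We then show that a small change of $\phi$ prevents any chosen
level from being an optimal peak. The peak must then jump over that level.

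If $\phi\in C^2$, then \eqref{eq:state}, \eqref{eq:adj} and \eqref{eq:feedback} form
an autonomous system for $(X,P)$ with a locally Lipschitz right side. Its solutions
are unique in both time directions.

\begin{lemma}\label{lem:order}
Let $\phi\in\Phi\cap C^2$. Let $X^0$ and $X^1$ be optimal trajectories from interior
states $(s,i_0)$ and $(s,i_1)$ with $i_0<i_1$. Then the peak of $X^1$ is strictly
higher than the peak of $X^0$.
\end{lemma}

\begin{proof}
Suppose that $X^0_{t_0}=X^1_{t_1}$. Follow $X^0$ until time $t_0$, and then follow the
tail of $X^1$. The resulting trajectory is optimal, and its costate at time $t_0$ is
$P^1_{t_1}$. By backward uniqueness, $X^0_{t_0-\tau}=X^1_{t_1-\tau}$ for
$0\le\tau\le\min\{t_0,t_1\}$. Both $S$-components decrease strictly from $s$, so
$t_0=t_1$ and $i_0=i_1$, a contradiction.

The trajectories are therefore disjoint graphs over the $S$-axis. The graph of $X^1$
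starts above that of $X^0$, and its height tends to zero at its left endpoint. It must
therefore extend beyond the abscissa of the peak of $X^0$, and lie strictly above that
peak.
\end{proof}

The function
\[
\omega(y)=\frac1{\sqrt y\,\log(1/y)},\qquad 0<y<e^{-2},
\]
is decreasing, and it satisfies
\begin{equation}\label{eq:omega}
\int_0^y\omega=o(\sqrt y)\ \text{ as }y\downarrow0,\qquad
\int_0^{\delta}\omega(t^2)\ud t=\infty\ \text{ for }0<\delta<e^{-1}.
\end{equation}
Fix an even, compactly supported $\psi\in C^1(\R)$ that is smooth away from $0$ and
has $\psi''(y)=-\omega(|y|)$ for $0<|y|<e^{-2}$. For $m\in(0,1)$, let
$\psi_m(i)=\psi(\log(i/m))$ and $\psi_m(0)=0$. By the first property in
\eqref{eq:omega}, $\psi_m$ belongs to the little H\"older space $C^{1,\alpha}$ for
every $\alpha\le1/2$.

\begin{lemma}\label{lem:cusp}
Let $\phi=\phi_0+\epsilon\psi_m\in\Phi$, with $\phi_0\in C^2$ and $\epsilon>0$. No
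optimal trajectory starting in $\Omega_\phi$ has peak $m$.
\end{lemma}

\begin{proof}
Suppose that such a trajectory exists. By (A), there is a nondegenerate compact
interval $E\subset[0,t^*)$ on which $\underline u<u<1$.

\emph{Step 1: the planner can move the peak.} Let $(\bar p,\bar q)$ solve the
homogeneous adjoint system
\[
\bar p'=-\beta uI(\bar q-\bar p),\qquad
\bar q'=-\beta uS(\bar q-\bar p)+(\gamma+g'(I))\bar q,\qquad
(\bar p,\bar q)_{t^*}=(0,1).
\]
The derivative of $I_{t^*}$ with respect to $u$, in a direction $v$ supported in $E$,
is $\int_E\beta SI(\bar q-\bar p)v\ud t$. If $\bar q=\bar p$ on $E$, the first equation
makes both constant there, and the second makes both zero. This is impossible for a
nonzero solution of a linear system. Hence the derivative is positive for
$v=(\bar q-\bar p)\mathbf 1_E$.

For small $h>0$ the control $\tilde u=u+hv$ is admissible. Below, $\Delta$ denotes
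the difference between perturbed and unperturbed quantities, and constants do not
depend on $h$. The quotient $\Delta Y/h$ converges locally uniformly to a continuous
function that is positive at $t^*$. Moreover $Y'$ is Lipschitz, and $Y'_{t^*}=0$
because $t^*>0$. So on a fixed small interval $U$ around $t^*$,
\begin{equation}\label{eq:U}
h/C\le\Delta Y_t\le Ch,\qquad |y_t|\le C(t-t^*)^2,\qquad\text{where }y=Y-\log m .
\end{equation}

\emph{Step 2: expansion of the cost.} We have
\[
\cH=\cH_0+\epsilon(ce^{z_2}-\pi_2)\,\psi(z_2-\log m),
\]
where $\cH_0$ corresponds to $\phi_0$. For bounded $\pi$, the second derivatives of
$\cH_0$ in $(z,u)$ are bounded on $(-\infty,0]^2\times[\underline u,1]$. Also
$\partial_u\cH_0=\partial_u\cH=0$ on $E$, and $\psi$ is bounded and Lipschitz. The
bracket in \eqref{eq:exact} is therefore at most
\[
C(|\Delta Z|^2+h^2)+\epsilon I(c-q)R,\qquad
R=\psi(y+\Delta Y)-\psi(y)-\psi'(y)\Delta Y .
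\]

Let $\mathcal N=\{t\colon|y_t|<\delta\}$. As $\delta\downarrow0$, this bounded set
shrinks to the compact set of peak times. By (B), we can fix $\delta<e^{-2}/2$ so that
$I(c-q)$ has a positive lower bound on $\mathcal N$. We may assume that
$U\subset\mathcal N$. For small $h$ we have $R\le0$ on $\mathcal N$, because $\psi$ is
concave on $(-e^{-2},e^{-2})$.

Outside $\mathcal N$ we have $|R|\le C|\Delta Y|^2$. This follows from Taylor's
formula if $|\Delta Y|\le\delta/2$, and from the Lipschitz bound otherwise. Since
$I(c-q)=cI-\pi_2$ is bounded, optimality and \eqref{eq:pert} give
\begin{equation}\label{eq:second}
\int_U(-R_t)\ud t\le Ch^2 .
\end{equation}

\emph{Step 3: the second variation is infinite.} By \eqref{eq:U} and the monotonicity
of $\omega$,
\[
-R_t\ge\frac{h^2}{2C^2}\,\omega\big(C(t-t^*)^2+Ch\big),\qquad t\in U .
\]
Insert this in \eqref{eq:second}, divide by $h^2$ and let $h\downarrow0$. Monotone
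convergence gives $\int_U\omega(C(t-t^*)^2)\ud t<\infty$, which contradicts
\eqref{eq:omega}.
\end{proof}

\subsection{Skiba points are generically dense}

\begin{theorem}\label{th:dense}
Let $0\le\alpha\le1/2$, and let the parameters of the problem be arbitrary. There is a
residual set $\mathcal R\subset\Phi^\alpha$ such that, for every $\phi\in\mathcal R$,
Skiba points are dense in $\Omega_\phi$. In particular, there is no nonempty open
subset of $\Omega_\phi$ on which $V$ is differentiable or optimal strategies are
unique.
\end{theorem}

\begin{proof}
Let $K=\{s\}\times[i_0,i_1]\subset\intT$, with $i_0<i_1$. The set
$\mathcal A_K=\{\phi\in\Phi^\alpha\colon K\subset\Omega_\phi\}$ is open. Let
$\mathcal G_K$ be the interior of the set of $\phi\in\mathcal A_K$ that have a Skiba
point in $K$. We claim that $\mathcal G_K$ is dense in $\mathcal A_K$.

Let $\mathcal U\subset\mathcal A_K$ be open and nonempty, and pick a polynomial
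$\phi_0\in\mathcal U$. The optimal peaks from each endpoint of $K$ form a compact set,
by Lemma~\ref{lem:compact}. By Lemma~\ref{lem:order}, there is then $m\in(0,1)$ such
that $\phi_0$ has the following property:
\begin{enumerate}
\item[(1)] all optimal peaks from $(s,i_0)$ are below $m$, and all those from
$(s,i_1)$ are above $m$.
\end{enumerate}
Consider also the property
\begin{enumerate}
\item[(2)] no optimal trajectory from $K$ has peak $m$.
\end{enumerate}
Both properties are open in $\phi$, by Lemma~\ref{lem:compact}. For small
$\epsilon>0$, the rate $\phi_0+\epsilon\psi_m$ belongs to $\mathcal U$ and satisfies
(1). It satisfies (2) by Lemma~\ref{lem:cusp}. Hence (1) and (2) hold in a
neighbourhood of some polynomial $\phi_1\in\mathcal U$.

Fix $\phi$ in this neighbourhood. Let $K_-$ and $K_+$ be the sets of points of $K$
having an optimal peak $\le m$ and $\ge m$, respectively. They are closed and nonempty,
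and they cover $K$, so they meet. By (2), a common point has two optimal trajectories
whose peaks lie strictly on opposite sides of $m$.

If $\phi$ is close enough to $\phi_1$, any two such trajectories have different
initial costates. Otherwise Lemma~\ref{lem:compact} would give two optimal
trajectories for $\phi_1$ with the same initial state in $K$, the same initial costate,
and peaks $\le m$ and $\ge m$. They would coincide because $\phi_1$ is smooth, so
their peak would be $m$, against (2). Thus $\phi_1\in\mathcal G_K$, and the claim is
proved.

It follows that $\mathcal G_K\cup(\Phi^\alpha\setminus\overline{\mathcal A_K})$ is
open and dense in $\Phi^\alpha$. Let $\mathcal R$ be the intersection of these sets
over all $K$ with rational endpoints. If $\phi\in\mathcal R$, every such segment
contained in $\Omega_\phi$ contains a Skiba point.
\end{proof}

\begin{corollary}\label{cor:outbreak}
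Let $\beta>\gamma$ and $0\le\alpha\le1/2$, and let $w,r,\nu,\theta,\bar L$ be
arbitrary. Let $\phi_0(i)=a_0+a_1i$ with $a_0,a_1>0$ small enough, and then let $\chi$
be large enough. A generic $\phi\in\Phi^\alpha$ near $\phi_0$ is increasing, and its
Skiba points are dense in a neighbourhood of $(1,0)$ in $\T$.
\end{corollary}

\begin{proof}
Combine Theorem~\ref{th:dense} with parts (ii) and (iii) of
Proposition~\ref{prop:Omega}.
\end{proof}

\begin{remark}\label{rem:poly}
The sets $\mathcal G_K$ are open, so the proof also applies to smooth rates. Let
$\alpha\le1/2$ and $\phi_0\in\Phi^\alpha$, and take any finite number of vertical
segments in $\Omega_{\phi_0}$. Arbitrarily close to $\phi_0$ there is a polynomial rate
with a Skiba point on each of them.
\end{remark}

\subsection{Consequences for Dynamic Programming}

We recall two notions from \cite{CGLZ}. The set $\mathcal O$ of \emph{optimal points}
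consists of the states reached at a positive time by some optimal trajectory. The
function $V$ is a \emph{bilateral subsolution} on an open set if $\rho V(x)=H(x,P)$
there for all $P\in D^+V(x)$. The corresponding identity for the subdifferential is
proved in \cite[Section~4.1]{CGLZ}. By an \emph{optimal feedback} we mean a map that
assigns to each $x\in\intT$ the initial value of an optimal strategy from $x$.

\begin{corollary}\label{cor:DP}
Let $\phi\in\mathcal R$. Then:
\begin{enumerate}
\item[(i)] every optimal feedback is discontinuous on a dense subset of $\Pi_\phi$;
\item[(ii)] $V$ is not a bilateral subsolution on any nonempty open subset of
$\Pi_\phi$;
\item[(iii)] $\mathcal O\cap\Pi_\phi$ is meagre.
\end{enumerate}
\end{corollary}

\begin{proof}
Let $x\in\Pi_\phi$ be a Skiba point, with strategies $L^0,L^1$ and costates
$P^0_0\ne P^1_0$. Then $L^0_0\neq L^1_0$. Otherwise \eqref{eq:feedback} would give the
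two costates the same value of $q-p$, and Lemma~\ref{lem:opt}(ii) would give them the
same $q$.

On the other hand, if $X$ is optimal with strategy $L$ and $t>0$, every optimal
strategy from $X_t$ starts with the value $L_t$. Indeed, the concatenated strategy is
optimal, and hence continuous. It follows that $x\notin\mathcal O$. It also follows
that any optimal feedback tends to $L^j_0$ along $X^j_t$ as $t\downarrow0$. This
proves (i).

The midpoint $\bar P$ of $P^0_0$ and $P^1_0$ belongs to the convex set $D^+V(x)$. Let
$l$ minimize $H_{\rm CV}(x,\bar P,\cdot)$. It differs from at least one of the unique
minimizers $L^0_0$ and $L^1_0$, so
\[
H(x,\bar P)=\tfrac12H_{\rm CV}(x,P^0_0,l)+\tfrac12H_{\rm CV}(x,P^1_0,l)>\rho V(x).
\]
This proves (ii).

Finally, $\mathcal O=\bigcup_n\mathcal O_n$, where $\mathcal O_n$ is the set of states
reached optimally at time $1/n$. As $Z'$ is bounded, Lemma~\ref{lem:compact} shows
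that $\mathcal O_n\cap\intT$ is closed in $\intT$. It misses a dense subset of the
open set $\Pi_\phi$, so it is nowhere dense there.
\end{proof}

\section{Differentiability above the critical exponent}\label{sec:sharp}

We now show that Theorem~\ref{th:dense} fails for every $\alpha\in(1/2,1)$. The
adjoint equation contains $\phi'$, which is only H\"older continuous. The following
estimate takes the place of a Lipschitz bound.

\begin{lemma}\label{lem:half}
Let $\alpha\in(1/2,1)$ and $a,M>0$. Let $y\colon[0,\infty)\to\R$ have an
$M$-Lipschitz derivative, with $y''\le-a$ a.e.\ on $\{|y'|<a\}$. Let $b$ be Lipschitz,
with $|b_t|+|b'_t|\le e^{-t}$ a.e. Then, for every $G\in C^1(\R)$ with $G$ and $G'$
bounded,
\[
\Big|\int_0^\infty G'(y_t)\,b_t\ud t\Big|\le
C(\alpha,a,M)\big(\|G\|_\infty+[G]_\alpha\big).
\]
\end{lemma}

\begin{proof}
Assume that $\|G\|_\infty+[G]_\alpha=1$. Once $|y'|<a$, the derivative $y'$ decreases
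to $-a$ and never exceeds that value again. So $E=\{|y'|<a\}$ is a bounded interval.
Let $t_0$ minimize $|y'|$ on its closure, and take $t_0=0$ if $E$ is empty. On $E$,
\[
|y'_t|\ge a|t-t_0|,\qquad |y_t-y_{t_0}|\le|y'_t|\,|t-t_0|\le|y'_t|^2/a .
\]
Hence $\Gamma_t=G(y_t)-G(y_{t_0})$ satisfies
$|\Gamma|\le C\min\{|y'|^{2\alpha},1\}$ on $[0,\infty)$. It follows that $\Gamma/y'$
is bounded and tends to $0$ at a zero of $y'$, and that
\[
|\Gamma_t|/|y'_t|^2\le C(1+|t-t_0|^{2\alpha-2}).
\]
Write $G'(y)b=\Gamma'b/y'$ and integrate by parts on each side of $t_0$. The boundary
terms are bounded by $C$. The remaining integral is at most
\[
\int_0^\infty|\Gamma|\Big(\frac{|b'|}{|y'|}+\frac{M|b|}{|y'|^2}\Big)\ud t
\le C\int_0^\infty e^{-t}(1+|t-t_0|^{2\alpha-2})\ud t\le C,
\]
because $2\alpha-2>-1$.
\end{proof}

\begin{theorem}\label{th:sharp}
Fix $\beta,\gamma,w,r,\theta,\bar L$ and a constant $\bar\phi\in(0,\gamma)$ with
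$s_*=(\gamma+\bar\phi)/\beta<1$. Let $\kappa$ be so large that
\[
\mu=\frac{w}{2\theta\beta\kappa\bar\phi}<\frac{s_*(1-s_*)}2 .
\]
There are an open ball $W\subset\intT$ and a number $\rho_0$ such that the following
holds whenever $\nu$ and $\chi$ satisfy $\rho\ge\rho_0$ and $c=\kappa\rho$.
\begin{enumerate}
\item[(i)] If $\|\phi-\bar\phi\|_1<\rho^{-2}$, then $W\subset\Pi_\phi$. Hence, for
$\alpha\le1/2$, Skiba points are dense in $W$ for a generic $\phi\in\Phi^\alpha$ near
$\bar\phi$.
\item[(ii)] For each $\alpha\in(1/2,1)$ there is $\epsilon>0$, depending also on
$\rho$, with the following property. If $\|\phi-\bar\phi\|_{1,\alpha}<\epsilon$, then
every $x\in\T_+$ has exactly one optimal strategy, and $V\in C^1(\intT)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Throughout, $\rho$ is large and $\|\phi-\bar\phi\|_1<\rho^{-2}$, so that
$\phi\in\Phi$. Constants $C$ are independent of $\rho$, $\phi$ and the optimal
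trajectory. Constants $C_\rho$ may depend also on $\rho$ and $\alpha$.

\emph{Step 1: the costate is almost constant.} Put $k=g'-\bar\phi$, so that
$|k|\le\rho^{-2}$, and let $e_2=(0,1)$. Since $P$ is bounded, \eqref{eq:adj} gives
\begin{equation}\label{eq:int}
P_t=\kappa\bar\phi\,e_2+\int_t^\infty e^{-\rho(\tau-t)}
\big[B+(c-q)k(I)e_2\big]_\tau\ud\tau,
\end{equation}
where
\[
B=\big(wL+\beta uI(q-p),\ \ wL+\beta uS(q-p)-(\gamma+\bar\phi)q\big).
\]
From $|B|\le C(1+|P|)$ we obtain first $|P|\le C$, and then
$|P-\kappa\bar\phi e_2|\le C/\rho$. By \eqref{eq:feedback}, $B$ and $Z'$ are
$C$-Lipschitz functions of $(Z,P)$ in this range.

The derivative $P'$ is bounded by \eqref{eq:adj}. In \eqref{eq:int}, the term
containing $B$ has derivative $\int_0^\infty e^{-\rho\tau}B'_{t+\tau}\ud\tau$. The term
containing $k$ has derivative at most $2\sup|(c-q)k|\le C/\rho$ in absolute value.
Thus $\|P'\|_\infty\le C(1+\|P'\|_\infty)/\rho$, and so $\|P'\|_\infty\le C/\rho$.
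Setting $\mu_t=w/(2\theta\beta(q_t-p_t))$, we obtain
\begin{equation}\label{eq:mu}
\sigma=\frac{SI}{\mu_t(S+I)},\qquad |\mu_t-\mu|+|\mu'_t|\le\frac C\rho .
\end{equation}

Let $\bar\sigma=si/(\mu(s+i))$. Since $\mu<s_*(1-s_*)$, some interior state has
$s>s_*$ and $\bar\sigma=1$. Increasing $i$ slightly, we find a ball $W$ on whose
closure $1<\bar\sigma<1/(1-\theta\bar L)$ and $s/\bar\sigma^2>s_*$. By \eqref{eq:mu},
for large $\rho$ every optimal strategy from $W$ has $0<L_0<\bar L$ and $I'_0>0$.
Together with Proposition~\ref{prop:Omega}(i) and Theorem~\ref{th:dense}, this
proves (i).

\emph{Step 2: peaks are nondegenerate.} We claim that there is $a\in(0,\log2)$,
independent of large $\rho$, such that along optimal trajectories
\begin{equation}\label{eq:nondeg}
Y''\le-a\quad\text{a.e.\ on }\{|Y'|\le a,\ I\ge\mu/4\}.
\end{equation}
On this set $|uS-s_*|\le(a+\rho^{-2})/\beta$, and
\[
Y''=\beta uS\,(\log(uS))'-I\phi'(I)Y'.
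\]
Almost everywhere on $\{u=\underline u\}\cup\{u=1\}$ we have
$(\log(uS))'=-\beta uI$. Where $\underline u<u<1$ we have $\sqrt u=1/\sigma$, so
\[
(\log(uS))'=-\beta uI\,\frac{S-I}{S+I}-\frac{2S}{S+I}\,Y'+\frac{2\mu'_t}{\mu_t},
\qquad
\frac I{S+I}=\frac{\mu_t}{\sqrt u\,S}\le\frac{\mu_t}{uS}.
\]
For small $a$ and large $\rho$, the last ratio is at most $(1-s_*)/2$, and hence
$(S-I)/(S+I)\ge s_*$. In both cases,
\[
(\log(uS))'\le-\beta\underline u\,\mu s_*/4+2a+C/\rho .
\]
This gives \eqref{eq:nondeg} for small $a$ and large $\rho$.

Now suppose that $I_0\ge\mu/2$. An initial phase with $Y'\ge a$ lasts at most
$a^{-1}\log(2/\mu)$. By \eqref{eq:nondeg}, $Y'$ then falls to $-a$ within two units of
time, during which $I\ge e^{-a}\mu/2>\mu/4$. Either phase may be absent. After that,
$Y'\le-a$ until $I$ reaches $\mu/4$. At and below this level $L=0$ by \eqref{eq:mu}.
Since $S$ decreases, $Y'\le-a+2\rho^{-2}$ from then on. With
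$T=2+a^{-1}\log(2/\mu)$, we conclude that
\begin{equation}\label{eq:shape}
Y'\le-a/2\ \text{ on }[T,\infty),\qquad
Y''\le-a\ \text{ a.e.\ on }\{|Y'|<a/2\}.
\end{equation}

\emph{Step 3: uniqueness.} Let $\|\phi-\bar\phi\|_{1,\alpha}<\epsilon\le\rho^{-2}$,
and let $L^0$ and $L^1$ be optimal from the same state, not both identically zero.
Their trajectories agree until $\inf\{t\colon L^0_t+L^1_t>0\}$. At that time one of
them has $\sigma\ge1$, so $I\ge\mu/2$. Restarting there, we may assume that both
satisfy \eqref{eq:shape}.

Write $\Delta$ for the difference between the two solutions, and put
\[
N=\sup_{t\ge0}e^{-\rho t/2}\big(|\Delta Z_t|+|\Delta P_t|\big)<\infty .
\]
We have $\Delta Z_0=0$ and $|\Delta Z'_t|\le CNe^{\rho t/2}$. Together with
\eqref{eq:int}, this gives
\begin{equation}\label{eq:N}
N\le\frac C\rho N+\sup_{t\ge0}e^{-\rho t/2}|\Xi_t|,\qquad
\Xi_t=\int_t^\infty e^{-\rho(\tau-t)}(c-q^1_\tau)\big[k(I^1_\tau)-k(I^0_\tau)\big]\ud\tau .
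\end{equation}
We claim that
\begin{equation}\label{eq:Xi}
|\Xi_t|\le C_\rho\,\epsilon Ne^{\rho t/2}.
\end{equation}
If $|\Delta Y'|\ge a/4$ somewhere on $[0,T]$, then $N\ge1/C_\rho$, and \eqref{eq:Xi}
follows from $|k|\le\epsilon$.

Otherwise, \eqref{eq:shape} shows that each interpolant
$y^\lambda=Y^0+\lambda\Delta Y$, $0\le\lambda\le1$, has $(y^\lambda)''\le-a$ a.e.\ on
$\{|(y^\lambda)'|<a/4\}$. Its derivative is $C_\rho$-Lipschitz. The function
$G(y)=k(e^{\min\{y,0\}})$ satisfies $\|G\|_\infty+[G]_\alpha\le C\epsilon$. Its
mollifications $G_n$ obey the same bound and converge uniformly to $G$. Hence
\[
\Xi_t=\lim_n\int_0^1\!\!\int_t^\infty G_n'(y^\lambda_\tau)\,b_\tau\ud\tau\ud\lambda,
\qquad b_\tau=e^{-\rho(\tau-t)}(c-q^1_\tau)\Delta Y_\tau .
\]
For $\rho\ge2$ we have $|b_\tau|+|b'_\tau|\le C_\rho Ne^{\rho t/2}e^{-(\tau-t)}$.
Lemma~\ref{lem:half}, applied on $[t,\infty)$ with $a/4$ in place of $a$, gives
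\eqref{eq:Xi}.

By \eqref{eq:N} and \eqref{eq:Xi}, $N\le(C/\rho+C_\rho\epsilon)N$. Take
$\rho_0\ge4C$, and then $\epsilon\le1/(4C_\rho)$. It follows that $N=0$, and so
$L^0=L^1$.

\emph{Step 4: differentiability.} By uniqueness and Lemma~\ref{lem:compact}, the
initial costate $P_0(x)$ is continuous in $x$. It belongs to $D^+V(x)$. So on a segment
$[x,x+e]\subset\intT$, the upper right Dini derivative of the continuous function
$\lambda\mapsto V(x+\lambda e)$ is at most $P_0(x+\lambda e)\cdot e$. Therefore
\[
V(x+e)-V(x)\le\int_0^1P_0(x+\lambda e)\cdot e\ud\lambda .
\]
Reversing the segment gives equality. Hence $V\in C^1(\intT)$ and $DV=P_0$.
\end{proof}

\section{Conclusion}\label{sec:concl}

Under the assumptions of \cite{CGLZ}, almost everywhere differentiability of the value
function cannot be improved to differentiability on an open dense set. This remains
true if the discount rate is large and the mortality rate is increasing and almost
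constant in $C^{1,1/2}$. In the regime of Theorem~\ref{th:sharp}, closeness to the
constant in any higher H\"older norm removes all interior singularities. By
Remark~\ref{rem:poly}, the distinction matters for smooth models too. Knowing a
polynomial mortality rate to any positive accuracy in $C^{1,1/2}$ does not rule out
Skiba points in any open part of $\Omega_\phi$.

We leave two questions open:
\begin{itemize}
\item whether, for $\alpha>1/2$ and arbitrary parameters, the singular set is nowhere
dense for a generic $\phi\in\Phi^\alpha$;
\item whether condition (B) can be dropped from Theorem~\ref{th:dense} in the cases
not covered by Proposition~\ref{prop:Omega}.
\end{itemize}

\end{document}
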